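# LEND: Online Dispatching with Regret Independent of the Number of Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online dispatching to $M$ servers with unknown rewards, under capacity and fairness constraints. The usual guarantee in this setting, that of POND, bounds the violation of the *expected* loads. We show that the optimal regret under this criterion does not grow with $M$. For one job type and total capacity $\kappa$ per arriving job, we propose LEND (Layered Elimination oNline Dispatching), which has $\tilde O(\sqrt{\kappa T})$ regret and $O(1)$ violation. This regret is sharp up to logarithmic factors. In contrast, keeping the violation of the *realized* loads below $T/8$ costs $\Omega(\min\{T,\sqrt{MT}\})$ regret, so the two criteria are separated by an unbounded factor. For $N$ job types with unknown arrival rates, we obtain $\tilde O((\kappa N^2)^{1/3}T^{2/3})$ regret with zero violation, again for every $M$.

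## 1 Introduction

A dispatcher must assign each arriving job to a server, and it learns the quality of a server only by using it. In crowdsourcing and advertising, the pool of servers is very large and each server is entitled to a small share of the work. Trying every server even once may take longer than the whole horizon.

We consider $T$ time slots with one job per slot, $N$ job types and $M$ servers. Server $j$ should receive at most a fraction $\mu_j$ of the jobs (capacity) and at least a fraction $d_j$ (fairness). The total capacity is $\kappa=\sum_j\mu_j$. A system at 50% utilization has $\kappa=2$, however many servers it contains.

There are two ways to measure whether the load $L_j$ of server $j$ respects its capacity:

$$
(\mathbb E[L_j]-\mu_jT)^+\qquad\text{and}\qquad \mathbb E\big[(L_j-\mu_jT)^+\big].
$$

Liu, Li, Shi and Ying [1] use the first. Their algorithm POND has $O(1)$ violation and $O(\sqrt T)$ regret, and they call this sharp because of the lower bound for unconstrained bandits. That argument settles the exponent of $T$. It leaves open the dependence on the size of the system, which is at least $\sqrt M$ in their bound. It also leaves open whether the choice between the two criteria matters. This paper addresses both questions.

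- **Algorithm.** LEND first draws a random *layer*. Most of the time it works with $\tilde O(\kappa)$ sampled servers and learns them accurately. With small probability it works with a much larger sample, learns it coarsely, and uses the capacity that the common layers left over. The capacities of the layers telescope, so the expected loads are feasible without Slater's condition.

- **Theory.** For one job type, LEND has $\tilde O(\sqrt{\kappa T})$ regret and $O(1)$ violation. Not even $\log M$ appears. For $N$ job types, a variant of POND run on a shrinking random set of servers has $\tilde O((\kappa N^2)^{1/3}T^{2/3})$ regret and zero violation.

- **Separation.** Regret $\Omega(\sqrt{\kappa T})$ is necessary under the first criterion, and $\Omega(\sqrt{MT})$ under the second. With one job type, the first problem is therefore as hard as a bandit with $\kappa$ arms, and the second is as hard as a bandit with $M$ arms.

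The separation has two consequences. When constraints express ex-ante entitlements, or are averaged over many independent runs, a large pool can be used at no extra learning cost. When they express physical limits within one run, a bound on the expected violation is not enough. Our algorithms overload a few random servers, and our lower bound shows that this cannot be avoided at such low regret.

Our model is narrower than that of [1]. The constraints concern server loads and are known, except in Corollary 8, and we do not treat budgets with type-dependent weights. For $N\ge2$ we do not know whether $T^{2/3}$ can be improved to $\sqrt T$ uniformly in $M$.

### 1.1 Related work

- **Constrained bandits.** Bandits with knapsacks [2], fair combinatorial bandits [3] and POND [1] have regret polynomial in the number of arms. Later work treats linear rewards [4], removes Slater's condition using regression oracles [5], and applies virtual queues [6] to assigning tasks to agents [7]. These results either pay for the number of arms or assume a reward model that links the arms. We assume no such model. We know of no earlier polynomial separation in minimax regret between the two criteria above.

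- **Bandits with many arms.** Regret independent of the number of arms is known against quantile and smoothed benchmarks [8, 9, 10]. Our benchmark is of this kind, but those works do not require the learner to obey the benchmark's constraints. For example, UCB on $\kappa\log T$ sampled servers has small regret, but it can exceed a capacity by a factor of order $\log T$ in expectation. That is linear violation. The difficulty here is to meet the same constraints as the benchmark.

- **Unbiased simulation.** When servers are either good or bad, our problem is to produce an event of probability close to $\min\{1,\kappa q\}$ from a coin of unknown bias $q$. This is the linear Bernoulli factory [11, 12, 13]. Bernoulli factories were combined with matching under capacity constraints in [14]. Choosing one term of a telescoping sum at random is the debiasing method of Rhee and Glynn [15], and we borrow it. Our task is to make every term a nonnegative allocation that has small regret and also collects its own data. We also use successive elimination [16] and stratified resampling [17].

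## 2 System Model, LEND, and Main Results

The job in slot $t$ has type $I_t\in\{1,\dots,N\}$, drawn i.i.d. from an unknown distribution $\lambda$. The dispatcher sees $I_t$, chooses a server $J_t\in\{1,\dots,M\}$ and observes a reward in $[0,1]$. Rewards are independent, and those of the pair $(i,j)$ have a fixed distribution with unknown mean $r_{ij}$. The constraints satisfy $0\le d_j\le\mu_j$ and $\sum_jd_j\le1\le\sum_j\mu_j=\kappa$. Let $L_j$ be the number of jobs sent to $j$.

*Offline problem:*

$$
\mathrm{OPT}(d,\mu)=\max_{x\ge0}\Big\{\sum_{i,j}r_{ij}x_{ij}:\ \sum_jx_{ij}=\lambda_i\ \ \forall i,\quad d_j\le\sum_ix_{ij}\le\mu_j\ \ \forall j\Big\}.
$$

*Regret:*

$$
\mathcal R(T)=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tr_{I_tJ_t}.
$$

*Constraint violation:* the criterion of [1] and its sample-path counterpart are

$$
\mathcal V(T)=\sum_j\mathrm{dist}\big(\mathbb E L_j,[d_jT,\mu_jT]\big),\qquad
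\mathcal W(T)=\mathbb E\sum_j\mathrm{dist}\big(L_j,[d_jT,\mu_jT]\big).
$$

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\tilde O$ hides only powers of $\log T$.

### 2.1 LEND

Let $N=1$ and write $r_j$ for the mean rewards. We first remove the fairness constraints. With $D=\sum_jd_j$, dispatch the first $\lceil DT\rceil$ jobs in proportion to $d$. In the remaining $T'$ slots, use the capacities $(\mu_j-d_j)/(1-D)$ and no lower bounds. Their total $\kappa'$ satisfies $\kappa'T'\le\kappa T$, and the rounding adds at most 1 to the regret and to the violation. So assume $d=0$. If $T<3$ or $T<\kappa$, dispatching in proportion to $\mu$ meets our bounds, so assume also $T\ge\max\{3,\kappa\}$.

*Parameters.* Let $\ell=\lceil\log_2T\rceil+1$. Let $A$ be the least power of two that is at least $c_0\ell$, where $c_0\ge64$ is a large absolute constant. Set

$$
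p_k=A^{-2k},\qquad n_k=\lceil\kappa\rceil A^5/p_k^2,\qquad \delta_k=(1-p_k)(1-2p_k),\qquad\Delta_k=\delta_k-\delta_{k-1}.
$$

Then $\delta_0=0$ and $p_{k-1}/2\le\Delta_k\le3p_{k-1}$. Let $K$ be the least index with $p_K\le T^{-3}$, so $K\le\ell$. Time is divided into epochs $e=0,1,\dots$ of length $T_e=200\lceil\kappa\rceil A^{12}4^e$, the last of which is truncated.

*Blocks.* An *item* $v$ is a server drawn from the distribution $\mu/\kappa$, together with an independent tape of that server's rewards and a uniform tag for breaking ties. Its mean reward is $r_v$. Sending a job to $v$ reveals the next entry of its tape. A *level-$k$ block* consists of $n_k$ independent items, each of *mass* $\kappa/n_k$. For a set $P$ of items and functions $f,g$ on the block, write

$$
|P|=\frac{\kappa}{n_k}\#P,\qquad f(P)=\frac{\kappa}{n_k}\sum_{v\in P}f_v,\qquad\langle f,g\rangle=\frac{\kappa}{n_k}\sum_vf_vg_v .
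$$

The *score* $s^g_v$ is the average of the first $A4^g$ tape entries for $g\ge1$, and $s^0_v=0$. The *position* $u^g_v$ is the mass of the items ranked at or above $v$ by $s^g$. The best items up to position 1 have just enough capacity for all the jobs.

*The claim of a block.* In epoch $e$, a level-$k$ block claims a fraction $w_v$ of each item's capacity. Put $p=p_k$ and define the integer $h$ by $2^{-h}=\min\{1,2^{-e}/p\}$.

1. Let $\tau^g$ be the $s^g$-score of the first item with $u^g_v\ge1-p$. The *survivors* are $S^g=\{v:s^g_v\ge\tau^g-8\cdot2^{-g}\}$. Put $S=S^h$ and $U=\{v\in S:u^h_v\le1+p/A\}$.

2. For $v\in S$, let
$$
\pi_v=\min_{0\le g\le h}|u^g_v-1|,\qquad b_v=\min\{1,(2-\pi_v/\theta)^+\},\qquad w_v=(1-p)(1-b_v/2).
$$
Outside $S$, set $b_v=w_v=0$.

3. Choose the least $\theta\in[p/(4\ell),6p]$ for which $w(U)=\delta_k$. Lemma 4 shows that it exists.

*Layers.* For $k\ge2$, split a level-$k$ block, in the order drawn, into $A^4$ *sub-blocks*. Each is a level-$(k-1)$ block. Let $w'_v$ be the claim on $v$ made by its sub-block, with $w'=0$ when $k=1$. Layer $k$ receives the capacity $c=w-w'$.

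> **Algorithm 1: LEND**
>
> 1. Choose layer $k\in\{1,\dots,K\}$ with probability $\Delta_k$, and draw a level-$k$ block.
> 2. In each epoch $e$:
>    - Compute $S$ and $c=w-w'$.
>    - Start from $x_v=p_k/(8\kappa)$ on $S$ and $x_v=0$ elsewhere. In decreasing order of $s^h$, raise $x_v$ up to $c_v$, and stop when $x(S)=\Delta_k$.
>    - Send each job of the epoch to item $v$ with probability $\kappa x_v/(n_k\Delta_k)$.
>
> If no layer is chosen, or a step cannot be carried out with the observed rewards, dispatch in proportion to $\mu$ from then on.

Level $k$ takes responsibility for a fraction $\delta_k\approx1-3p_k$ of the jobs. Its sample is too small to decide which items near position 1 should be used. It therefore claims only half of their capacity and leaves the rest to rarer layers.

Rarer layers have larger samples but noisier scores, so they may see different items near position 1. This is why $\pi_v$ takes a minimum over all coarser scores. It is what keeps $c$ nonnegative.

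### 2.2 Main Results

**Theorem 1 (Informal Statement).** *Consider one job type, equal capacities, no lower bounds on loads, and $2\le\kappa\le M\le T$. The optimal regret is $\tilde\Theta(\sqrt{\kappa T})$ when violation is measured by $\mathcal V$, and $\tilde\Theta(\sqrt{MT})$ when it is measured by $\mathcal W$. For any number of job types, $\mathcal V(T)=0$ is compatible with sublinear regret uniformly in $M$.*

The formal statements are Theorems 2, 3 and 9.

## 3 Proof of the regret and constraint violation bounds

### 3.1 Preliminaries

**Theorem 2.** *For $N=1$, $T\ge3$, and any $M$, $d$ and $\mu$, LEND satisfies*

$$
\mathcal R(T)\le C\sqrt{\kappa T}\,\log^{10}T,\qquad\mathcal V(T)\le2 .
$$

We have not tried to optimize the logarithmic factor.

**Theorem 3.** *Let $N=1$, $d=0$ and $\mu_j=\kappa/M$, where $\kappa\ge2$ is an integer dividing $M$. Consider Bernoulli rewards.*

*(a) Every algorithm has $\mathcal R(T)\ge\frac1{32}\min\{T,\sqrt{\kappa T}\}$ on some instance.*

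*(b) Let $T$ be a multiple of $M/\kappa$. An algorithm with $\mathcal W(T)\le T/8$ on all instances has $\mathcal R(T)\ge\frac1{128}\min\{T,\sqrt{MT}\}$ on some instance.*

Theorem 3 is proved in Appendix A. Part (b) is also sharp up to a logarithmic factor. The routine of Lemma 10, run on all servers, has regret $O(\sqrt{MT\log T})$. Its dispatch probabilities add up to feasible loads on every path, so $\mathcal W(T)\le\sum_j\sqrt{\mathbb E L_j}\le\sqrt{MT}$.

We now set up the proof of Theorem 2. Choose $r^*\in[0,1]$ with $\sum_{r_j>r^*}\mu_j\le1\le\sum_{r_j\ge r^*}\mu_j$. Then

$$
\mathrm{OPT}=r^*+\sum_j\mu_j(r_j-r^*)^+. \tag{1}
$$

Fix a layer $k$ and an epoch $e$, and put $\gamma=2^{-h}$. Primes refer to level $k-1$, and $|P|'$ is the mass, in a given sub-block, of the part of $P$ that lies in it. Thus $p'=A^2p$ and $h\le h'<\ell$. In the block and in a sub-block, one item has mass at most $p^2/A$. A *prefix* is an initial segment of the ranking of the block by $r$ or by some $s^g$ with $g<\ell$.

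Let $\mathcal G$ be the following event.

- **(G1)** $|s^g_v-r_v|\le2^{-g}$ for every item $v$ and every $g<\ell$.
- **(G2)** $|\{r\ge r^*\}|\ge1-p/A$ and $|\{r>r^*\}|\le1+p/A$.
- **(G3)** For every prefix $P$ and every sub-block, $\big||P|'-|P|\big|\le p\max\{1,|P|\}$.

**Lemma 4.** *The parameter $\theta$ always exists, and $b(S)\le25\ell p$. Moreover, $\mathbb P(\mathcal G^c)\le T^{-5}/2$.*

*Proof.* Since $1-p\le|U|\le1+p/A$, the equation $w(U)=\delta_k$ asks for

$$
b(U)=2(|U|-1+2p)\in[2p,\,4p+2p/A].
$$

The set $\{\pi<2\theta\}$ is covered by at most $\ell$ intervals of positions, each of length $4\theta$. So $b(S)\le\ell(4\theta+\kappa/n_k)$. This is at most $2p$ when $\theta=p/(4\ell)$, and at most $25\ell p$ whenever $\theta\le6p$. When $\theta=6p$, all items with $u^h_v\in[1-6p,1-p]$ lie in $U$ and have $b_v=1$, so $b(U)\ge5p-\kappa/n_k\ge4p+2p/A$. Continuity gives $\theta$.

Each inequality in (G1) and (G2) fails with probability at most $2e^{-A/3}$, by the Hoeffding and Chernoff bounds. For (G3), condition on the unordered block. This fixes the prefixes, and each sub-block is a uniform sample without replacement. The Chernoff bound holds for such samples [18], and gives failure probability at most $2\exp(-p^2n_{k-1}/(3\kappa))\le2e^{-A/3}$. Since $n_k\le T^7A^9$, a union bound finishes the proof when $c_0$ is large. ∎

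### 3.2 Outline of the Proof of Theorem 2

For the allocation $x$ of layer $k$, we have the identity

$$
\langle x,r\rangle=r^*\Delta_k+\langle c,(r-r^*)^+\rangle-\Lambda,\qquad
\Lambda=\underbrace{\langle c-x,(r-r^*)^+\rangle}_{\text{good capacity left idle}}+\underbrace{\langle x,(r^*-r)^+\rangle}_{\text{bad servers used}}. \tag{2}
$$

- The expected capacities $c$ telescope over the layers. This gives feasibility, and it makes the first two terms of (2) sum to (1), up to a negligible error.
- The loss $\Lambda$ is $\tilde O(\Delta_k\gamma)$. A layer's rarity offsets its low precision, so this is $\tilde O(2^{-e})$ for every $k$.
- The initial value of $x_v$ gives each survivor enough jobs to compute the next epoch's claims.

### 3.3 The Layers

Let $\rho$ be the mean of the first item whose position in the ranking by $r$ is at least $1-p$. Define $\rho'$ in the same way in a sub-block, using $1-p'$.

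**Lemma 5.** *On $\mathcal G$ the following hold.*

*(a) We have $r^*\le\rho\le\rho'$, $S^g\subseteq S^{g-1}$ and $S'\subseteq S$. Also,*

$$
\{r\ge\rho-6\cdot2^{-g}\}\subseteq S^g\subseteq\{r\ge\rho-10\cdot2^{-g}\}. \tag{3}
$$

*The inclusions (3) and the nesting in $g$ hold in each sub-block too.*

*(b) We have $c_v\ge p'/4$ on $S$, and $c_v=0$ elsewhere.*

*(c) We have $c(S)\ge\Delta_k$, with equality if $S=U$.*

*In particular, the allocation $x$ is well defined.*

*Proof.* (a) By (G2), $\rho\ge r^*$. By (G3), the prefix $\{r\ge\rho\}$ has mass at least $1-2p\ge1-p'$ in each sub-block, so $\rho'\ge\rho$. By (G1), the order statistics $\tau^g$ and $\rho$ differ by at most $2^{-g}$. This gives (3), and (3) gives $S^g\subseteq S^{g-1}$. The same argument applies in a sub-block.

If $h=0$, then $S$ is the whole block. Otherwise $2^{-h'}=\gamma/A^2$, so $S'\subseteq\{r\ge\rho-10\gamma/A^2\}\subseteq S$.

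(b) On $S\setminus S'$, and on all of $S$ when $k=1$, we have $c_v=w_v\ge1/4$.

Now let $v\in S'$, and suppose that $b_v>0$. Then $|u^g_v-1|<12p$ for some $g\le h\le h'$. By (G3), the $s^g$-position of $v$ in its sub-block is within $14p$ of 1. Since $14p\le p'/(4\ell)\le\theta'$, we get $b'_v=1$. Hence $b'\ge b$ on $S'$, and there $c_v\ge(p'-p)/2\ge p'/4$.

(c) Write "avg" for the average over sub-blocks, taken to be zero when $k=1$. Since $w(U)=\delta_k$ and $w'(U')=\delta_{k-1}$,

$$
c(S)-\Delta_k=w(S\setminus U)-\operatorname{avg}w'(S'\setminus U').
$$

Suppose that some sub-block has $S'\ne U'$. Then $|S'|'>1+Ap$ and $|U'|'\ge1+Ap-p$. The set $S$ is a prefix containing $S'$. So (G3) gives $|S|>1$ and $|S'|'\le(1+p)|S|$. In particular $|S|>1+p/A$, and $S\ne U$. Furthermore,

$$
w'(S'\setminus U')\le(1-p')\big[(1+p)(|S|-1)-(A-2)p\big]\le(1-p)(|S|-1)-Ap/4 .
$$

By Lemma 4,

$$
w(S\setminus U)\ge(1-p)(|S|-1-p/A)-13\ell p\ge(1-p)(|S|-1)-Ap/4 .
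$$

So $w(S\setminus U)\ge w'(S'\setminus U')$ for every sub-block, and all these terms vanish when $S=U$.

Finally, the initial $x$ is at most $c$, and its total mass is at most $p/8\le\Delta_k$. ∎

The claims are defined from whole tapes, which LEND does not see. Consider an *ideal policy* that sees the tapes and follows Algorithm 1, except that it dispatches nothing if no layer is chosen or $\mathcal G$ fails.

**Lemma 6.** *LEND can be implemented so that it makes the same decisions as the ideal policy with probability at least $1-4T^{-3}$.*

*Proof.* No layer is chosen with probability $1-\delta_K\le3T^{-3}$. Now fix $k$ and assume $\mathcal G$.

The set $S^g$ is a prefix of the $s^g$-ranking, has mass at least $1-p$, and lies in $S^{g-1}$. Ranking only the items of $S^{g-1}$ therefore yields the correct $\tau^g$, the correct $S^g$, and the correct positions on $S^g$. The same holds in each sub-block. LEND computes the claims in this way.

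Between epochs, $h$ and $h'$ increase by at most one, and $S'\subseteq S$. So epoch $e+1$ can be computed if every item of $S$ receives $A4^{e+1}p'^2$ jobs in epoch $e$. No data are needed unless $2^{e+1}p'\ge2$.

In each slot, an item of $S$ is chosen with probability at least $p/(8n_k\Delta_k)\ge1/(24A^2n_k)$. Its expected number of jobs in the epoch is at least

$$
\frac{T_e}{24A^2n_k}\ge2A\,4^{e+1}p'^2 .
$$

When data are needed, it receives less than half of this with probability at most $e^{-A}$. A union bound over items and epochs, together with Lemma 4, completes the proof. ∎

### 3.4 Regret

**Lemma 7.** *On $\mathcal G$, $\Lambda\le C\ell p'\gamma$.*

*Proof.* Every survivor has $r_v\ge r^*-10\gamma$, by Lemma 5(a). So the second term of $\Lambda$ is at most $10\gamma\Delta_k\le30p'\gamma$. For the first term, we prove two statements:

$$
c(\{r>r^*\})\le17\ell p', \tag{4}
$$

$$
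x_v=c_v\quad\text{whenever }r_v>r^*+23\gamma. \tag{5}
$$

Together they bound the first term by $23\gamma\cdot17\ell p'$.

*Proof of (4).* For $k=1$, this follows from (G2). Otherwise, use

$$
c_v\le1-w'_v\le p'+b'_v/2+\mathbb 1\{v\notin S'\}.
$$

In a sub-block, $P=\{r>r^*\}$ has mass at most $1+3p$. The first two terms contribute at most $2p'+13\ell p'$ on $P$. If $P\setminus S'$ is nonempty, then $\rho'>r^*$. In that case $P\cap S'$ contains $\{r\ge\rho'\}$, which has mass at least $1-p'$. So $|P\setminus S'|'\le2p'$. Averaging over sub-blocks gives (4).

*Proof of (5).* If $S=U$, then $x=c$ by Lemma 5(c). So assume $S\ne U$. Then $|U|\ge1$ and $|S|>1+p/A$. By (G2), $S$ contains an item with $r_v\le r^*$, and (3) gives $\rho\le r^*+10\gamma$.

Write $s'=s^{h'}$. We will find $a\in\{r^*+12\gamma,\ r^*+20\gamma\}$ such that $H=\{s'>a\}$ satisfies

$$
\Delta_k-c(H)\ge p/8. \tag{6}
$$

This implies (5). Indeed, if $r_v>a+3\gamma$, then (G1) shows that every item ranked at or above $v$ by $s^h$ lies in $H$. The initial allocation has mass at most $p/8$, so by (6) the greedy step fills all of these items.

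For either value of $a$, the items of $H$ have $r_v>r^*+11\gamma>\rho$. Hence $H\subseteq S$ and $z:=1-|H|>p$. Under both $s^h$ and $s'$, an item of $H$ is outranked only by items with $r>r^*$. Its position is therefore at most $1+p/A$ in the block, and at most $1+3p$ in its sub-block. So $H\subseteq U$ and $H\cap S'\subseteq U'$, which gives

$$
\Delta_k-c(H)=w(U\setminus H)-\operatorname{avg}w'(U'\setminus H). \tag{7}
$$

Since $|U\setminus H|\ge z$, Lemma 4 and the bound $w\ge1/4$ on $S$ give

$$
w(U\setminus H)\ge\max\{z/4,\ (1-p)z-13\ell p\}. \tag{8}
$$

*Case 1: $k=1$, or $|\{s'>r^*+20\gamma\}|\ge1-p'/2$.* Take $a=r^*+12\gamma$. If $k\ge2$, then (G3) gives $\tau'^{h'}>r^*+20\gamma$ in every sub-block, so $S'\subseteq H$. Thus the average in (7) is zero, and (8) gives (6).

*Case 2: otherwise.* Take $a=r^*+20\gamma$, so that $z>p'/2$. In a sub-block, $H$ is an initial segment of the $s'$-ranking, of mass $1-z'$ with $|z'-z|\le p$. The items of $U'\setminus H$ thus have positions in $(1-z',1+Ap]$.

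This interval contains $[1-p'/(4\ell),1]$. An item with position in the smaller interval either is not in $U'$ or has $b'_v=1$. Hence

$$
\begin{aligned}
w'(U'\setminus H)&\le(1-p')(z'+Ap)-\frac14\Big(\frac{p'}{4\ell}-p\Big)\\
&\le(1-p)z+(A+2)p-\frac{A^2p}{16\ell}\\
&\le(1-p)z-13\ell p-p ,
\end{aligned}
$$

where the last step uses $A\ge64\ell$. Now (7) and (8) give (6). ∎

### 3.5 Constraint Violations

Fix an epoch. Let $\bar w_k(j)$ be the expected value of $w(\{\text{items whose server is }j\})$ in a level-$k$ block, with $\bar w_0=0$. Since $w\le1$ and items are drawn from $\mu/\kappa$, we have $\bar w_K(j)\le\mu_j$.

Each sub-block has the law of a level-$(k-1)$ block, and its claim is computed by the level-$(k-1)$ rule. The expected capacity that layer $k$ holds on server $j$ is therefore $\bar w_k(j)-\bar w_{k-1}(j)$, and

$$
\sum_{k=1}^K\big(\bar w_k(j)-\bar w_{k-1}(j)\big)=\bar w_K(j)\le\mu_j. \tag{9}
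$$

The ideal policy chooses layer $k$ with probability $\Delta_k$. It then dispatches according to $x/\Delta_k$, where $x\le c$ on $\mathcal G$. Since $|c_v|\le1$ always, restricting the expectations in (9) to $\mathcal G$ changes them by at most $K\kappa T^{-5}\le T^{-3}$ in total over $j$ and $k$. With Lemma 6, this shows that in every slot

$$
\sum_j\big(\mathbb P(J_t=j)-\mu_j\big)^+\le5T^{-3}. \tag{10}
$$

### 3.6 Proving Theorem 2

By (10), $\mathcal V(T)\le5/T^2\le1$. Removing the fairness constraints added at most 1.

For the regret, note that level $K$ has $h=0$ in every epoch, so all of its items survive. By Lemma 4,

$$
\sum_j\big(\mu_j-\bar w_K(j)\big)\le(\kappa+13\ell)p_K\le C/T .
$$

Take expectations in (2) on the event $\mathcal G$, and sum over $k$. Use (1), (9), Lemmas 6 and 7, and the bound $p'\gamma\le A^22^{-e}$. The expected reward of LEND in a slot of epoch $e$ is then at least

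$$
r^*\delta_K+\sum_j\bar w_K(j)(r_j-r^*)^+-CK\ell A^22^{-e}-\frac CT\ \ge\ \mathrm{OPT}-C\ell^42^{-e}.
$$

Therefore

$$
\mathcal R(T)\le C\ell^4\sum_{e\ge0}2^{-e}\min\{T_04^e,T\}\le C\ell^4\sqrt{T_0T}\le C\ell^{10}\sqrt{\kappa T}.\qquad∎
$$

The result extends to random capacities of unknown mean, as in [1].

**Corollary 8.** *Let $N=1$ and $d=0$. Suppose that $\mu$ is the unknown mean of i.i.d. nonnegative vectors $\mu(t)$ with $1\le\sum_j\mu_j(t)\le\kappa$. Suppose that these vectors are independent of the rewards and are revealed after each slot. Then $\mathcal R(T)=\tilde O(\sqrt{\kappa T})$ and $\mathcal V(T)=O(1)$ are achievable.*

*Proof.* Dispatch the first job arbitrarily. Restart LEND after $t=1,2,4,\dots$ slots, with the empirical mean $\hat\mu$ as the capacity vector. Since $\mathbb E\hat\mu=\mu$, summing (10) over the runs gives $\mathcal V(T)=O(1)$.

Let $x^*$ be optimal for $\mu$, and put $\hat x_j=x^*_j\hat\mu_j/\mu_j\le\hat\mu_j$. This vector has expected reward $\mathrm{OPT}$. Its total $Z$ has mean 1 and variance at most $\kappa/t$. Scaling it down, or adding load, makes it feasible for $\hat\mu$ at a cost of at most $|Z-1|$. So using $\hat\mu$ costs at most $\sqrt{\kappa/t}$ per slot in expectation. Summing over the runs gives the claim. ∎

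## 4 Multiple Job Types

**Theorem 9.** *For $T\ge3$ and any $N$, $M$, $d$ and $\mu$, there is an algorithm that does not know $\lambda$ or $r$ and satisfies*

$$
\mathcal R(T)\le C(\kappa N^2)^{1/3}T^{2/3}\log^{5/3}T,\qquad\mathcal V(T)=0 .
$$

The algorithm alternates between dispatching to a set of servers and holding a lottery that shrinks this set. The dispatching routine is a variant of POND. It repays its virtual queues at the end of the run, which takes the place of POND's tightness.

**Lemma 10.** *Suppose that $\mu$ is supported on at most $m$ servers, and let $n\le T$. There is an $n$-slot routine with regret at most $C\sqrt{Nmn\log T}$ whose dispatch distributions $x(t)$ satisfy $d\le\frac1n\sum_tx(t)\le\mu$ on every path.*

The proof is in Appendix B. The routine returns its average allocation $X_{ij}=\frac1n\sum_t\mathbb 1\{I_t=i\}x_j(t)$. Denote the row sums of $X$ by $\hat\lambda_i$ and its column sums by $y_j\in[d_j,\mu_j]$.

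*The lottery of size $m$.* Form two lists of weighted *pieces*, with the convention $0/0=0$.

- The *floor list* has a piece $(i,j)$ of mass $X_{ij}d_j/y_j$ for each $i$ and $j$.
- The *headroom list* has pieces $(i,j)$ of mass $X_{ij}(1-d_j/y_j)$, and idle pieces $(0,j)$ of mass $\mu_j-y_j$.

Server $j$ has total mass $d_j$ in the first list and $\mu_j-d_j$ in the second. Sort each list by its first index, lay it out on a line, and cut it into $m$ cells of equal mass. In each cell, independently draw one piece in proportion to its mass there, and give it the mass of the whole cell.

Let $\tilde d_j$ and $\tilde\mu_j-\tilde d_j$ be the new masses of server $j$ in the two lists. Then $\mathbb E\tilde d=d$ and $\mathbb E\tilde\mu=\mu$. The totals are unchanged, and at most $2m$ servers remain.

**Lemma 11.** *Let $\kappa\le T$ and $G=\mathrm{OPT}(d,\mu)-\sum_{i,j}r_{ij}X_{ij}+2\|\lambda-\hat\lambda\|_1$. Then $G\ge0$, and*

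$$
\mathbb E\big[\mathrm{OPT}(\tilde d,\tilde\mu)\mid X\big]\ge\mathrm{OPT}(d,\mu)-C\Big(\sqrt{\frac{G\kappa N\log T}{m}}+\frac{\kappa N}{m}+\frac1T\Big).
$$

The proof is in Appendix C. The factor $G$ is what matters: the better the routine has performed, the fewer servers need to be kept.

*Proof of Theorem 9.* Let $\Gamma=(\kappa N^2T^2\log^2T)^{1/3}$. If $\Gamma>T$, any fixed feasible dispatch distribution suffices, so assume $\Gamma\le T$. For $s=1,2,\dots$, set

$$
n_s=2^{s-1}\lceil\Gamma\rceil,\qquad m_s=\Big\lceil\frac{\Gamma^2}{Nn_s\log T}\Big\rceil .
$$

Phase $s$ holds a lottery of size $m_s$ on the previous phase's $X$. It then runs the routine with the new constraints for $n_s$ slots, or for the remaining slots if there are fewer. The first lottery uses any nonnegative $X$ of total mass one with feasible column sums, so it has $G\le5$.

The constraint vectors form martingales, and each phase obeys its own constraints by Lemma 10. Hence $\mathcal V(T)=0$.

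Every phase has $n_s\le2T$. Also $\Gamma^2\ge\Gamma^3/T=\kappa N^2T\log^2T$, so the ceiling in $m_s$ changes it by at most a constant factor. By Lemma 10, each phase has regret at most $C\Gamma$ against its own offline problem.

A phase of $n$ slots has $\mathbb E\|\lambda-\hat\lambda\|_1\le\sqrt{N/n}\le C\Gamma/n$. So lottery $s$ has $\mathbb EG\le C\Gamma/n_s$, and this holds for $s=1$ as well. By Lemma 11 and Jensen's inequality, the lottery lowers the expected offline value by at most

$$
C\Big(\sqrt{\frac{\kappa N^2\log^2T}{\Gamma}}+\frac{\kappa N^2T\log T}{\Gamma^2}+\frac1T\Big)\le\frac{C\Gamma}{T}.
$$

Each phase and each lottery thus costs at most $C\Gamma$ over the horizon, and there are $O(\log T)$ of each. ∎

## 5 Conclusion

When capacity and fairness constraints are imposed on expected loads, the regret of online dispatching is bounded independently of the number of servers. For one job type, the optimal regret is $\tilde\Theta(\sqrt{\kappa T})$, against $\tilde\Theta(\sqrt{MT})$ for realized loads. The position of the expectation in the definition of violation therefore changes the statistical problem.

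Two questions remain open. The first is whether $\sqrt T$ regret, uniformly in $M$, is possible with several job types. The second is how far these results extend to general budget constraints.

## A Proof of Theorem 3

We use the change-of-measure argument of [19]. Consider a group of $\kappa$ arms. One uniformly random arm is *good*, with mean $\frac12+\varepsilon$, and the others have mean $\frac12$. The algorithm may also play outside arms whose laws are independent of this choice. Fix an integer $n$ and put $\varepsilon=\frac18\min\{1,\sqrt{\kappa/n}\}$. Let $Y$ count the plays of the good arm among the first $n$ plays in the group. We claim that

$$
\mathbb EY\le3n/4. \tag{11}
$$

Let $N_j$ count the plays of arm $j$ among those $n$. Let $\mathbb E_j$ refer to the instance in which $j$ is good, and $\mathbb E_0$ to the instance with no good arm in the group. Stop the history after the $n$-th play in the group, or at time $T$. The divergence from the second stopped law to the first is at most $4\varepsilon^2\mathbb E_0N_j$. By Pinsker's inequality,

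$$
\mathbb E_jN_j\le\mathbb E_0N_j+n\varepsilon\sqrt{2\mathbb E_0N_j}.
$$

Averaging over $j$ gives $\mathbb EY\le n/\kappa+n\varepsilon\sqrt{2n/\kappa}\le3n/4$.

(a) Divide the servers into $\kappa$ equal classes, and treat each class as one arm. The good class has capacity 1, so $\mathrm{OPT}=\frac12+\varepsilon$. By (11) with $n=T$, the average regret is at least $\varepsilon T/4$.

(b) Divide the servers into $M/\kappa$ groups of $\kappa$ servers, and choose a good server independently in each group. Take $n=\kappa T/M=\mu_jT$. Again $\mathrm{OPT}=\frac12+\varepsilon$.

Let $B$ be the number of jobs sent to servers that are not good. Let $L(g)$ be the load of group $g$, and put $Z=\sum_g\min\{L(g),n\}$. Counting the first $n$ plays in each group gives $B\ge Z-\sum_gY_g$. The good servers receive at most $Z+\sum_j(L_j-n)^+$ jobs, so also $B\ge T-Z-\sum_j(L_j-n)^+$.

Add these two bounds and take expectations, including over the instance. By (11),

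$$
2\,\mathbb EB\ge T-3T/4-T/8=T/8 .
$$

The average regret is $\varepsilon\,\mathbb EB\ge\varepsilon T/16$, and $\varepsilon=\frac18\min\{1,\sqrt{M/T}\}$. ∎

## B Proof of Lemma 10

Let $\mathcal Y=\{y:d\le y\le\mu,\ \sum_jy_j=1\}$, and discard the servers whose load is zero throughout $\mathcal Y$. Let $y^\circ$ maximize $\sum_j\log y_j$ on $\mathcal Y$. First-order optimality gives $\sum_jy_j/y^\circ_j\le m$ for all $y\in\mathcal Y$. Put

$$
V=\min\{n,\lceil\sqrt{mn}\rceil\},\qquad\Phi(Q)=\sum_j\frac{Q_j^2}{2Vy_j^\circ}.
$$

Let $\hat r_{ij}=\min\{1,\bar r_{ij}+\sqrt{2\log T/N_{ij}}\}$, where $\bar r_{ij}$ is the mean of the $N_{ij}$ rewards seen so far in this run. Set $\hat r_{ij}=1$ if $N_{ij}=0$.

Start from $Q=0$. In each of the first $n-V$ slots, choose a probability vector $x(t)$ and a vector $y(t)\in\mathcal Y$ that jointly maximize

$$
\sum_j\hat r_{I_tj}x_j-\Phi(Q+x-y).
$$

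Dispatch according to $x(t)$, and add $x(t)-y(t)$ to $Q$. In the last $V$ slots, dispatch according to $y^\circ-Q/V$.

*Feasibility.* We always have $\sum_jQ_j=0$. We claim that $Q_j\le Vy^\circ_j$ at all times. If $x_j(t)=0$, then $Q_j$ does not increase. If $x_j(t)>0$, write $q_l=Q_l/(Vy^\circ_l)$ for the values after the update. Optimality in $x$ gives $\hat r_{I_tj}-q_j\ge\hat r_{I_tl}-q_l$ for every $l$. Some $q_l$ is nonpositive, so $q_j\le1$.

Thus $y^\circ-Q/V$ is a probability vector. Moreover,

$$
\sum_{t\le n}x(t)=\sum_{t\le n-V}y(t)+Vy^\circ\in n\mathcal Y .
$$

*Regret.* Let $x^*$ solve the offline problem, and let $y^*$ be its vector of column sums. Put $\xi_j(t)=x^*_{I_tj}/\lambda_{I_t}$. Given the past, $\xi(t)$ has mean $y^*$, and $\xi_j(t)$ has variance at most $y_j^*$. So

$$
\mathbb E\,\Phi(Q+\xi(t)-y^*)\le\mathbb E\,\Phi(Q)+\frac m{2V}.
$$

Compare the maximizer with $(\xi(t),y^*)$, sum over the first $n-V$ slots, and use $\Phi\ge0$. This gives

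$$
\mathbb E\sum_{t\le n-V}\hat r_{I_tJ_t}\ge\mathbb E\sum_{t\le n-V}\sum_j\hat r_{I_tj}\xi_j(t)-\frac{mn}{2V}.
$$

We may assume $Nm\le n$, since otherwise the claimed bound is trivial. Then all confidence intervals are valid with probability at least $1-2T^{-2}$. On that event $\hat r\ge r$, and the Cauchy–Schwarz inequality gives $\sum_t(\hat r-r)_{I_tJ_t}\le C\sqrt{Nmn\log T}$. The last $V$ slots cost at most $V$. Adding these terms proves the lemma. ∎

## C Proof of Lemma 11

*The dual problem.* For $\beta\in\mathbb R^N$, let $\psi_j=\max_i(r_{ij}-\beta_i)$. By linear programming duality, $\mathrm{OPT}(d,\mu)=\min_\beta F(\beta)$, where

$$
F(\beta)=\lambda\cdot\beta+\sum_j\big[d_j\psi_j+(\mu_j-d_j)\psi_j^+\big].
$$

We show that the minimum is attained in $[0,2]^N$. The numbers $\psi_j$ differ from each other by at most 1. If all are positive, raising every $\beta_i$ equally does not increase $F$, because $\kappa\ge1$. If all are negative, lowering every $\beta_i$ equally does not increase $F$, because $\sum_jd_j\le1$. So we may assume $\min_j\psi_j\le0\le\max_j\psi_j$. Lowering each $\beta_i$ to $\max_j(r_{ij}-\psi_j)\in[0,2]$ then leaves $\psi$ unchanged. The same holds for the dual objective $\tilde F$ after the lottery.

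*Reduced costs.* Let $\nu$ and $\tilde\nu$ be the masses of the pieces before and after the lottery, so that $\mathbb E\tilde\nu=\nu$. Set $r_{0j}=\beta_0=0$. For a piece $(i,j)$, define

$$
f_\beta=\psi_j-(r_{ij}-\beta_i)\ \text{ in the floor list},\qquad f_\beta=\psi_j^+-(r_{ij}-\beta_i)\ \text{ in the headroom list}.
$$

For $\beta\in[0,2]^N$ we have $0\le f_\beta\le3$, and

$$
F(\beta)=\nu(f_\beta)+\nu(r)+\beta\cdot(\lambda-\hat\lambda).
$$

Evaluating this at a minimizer gives $G\ge0$. Put $G_\beta=\mathrm{OPT}(d,\mu)-\nu(r)-\beta\cdot(\lambda-\hat\lambda)$. Then $G_\beta\le\nu(f_\beta)$ and $G_\beta\le G$.

Each type occupies one interval in each list, so only two cells per list can change its mass. The lottery thus changes the total mass of a type by at most $2\kappa/m$. It follows that

$$
\tilde F(\beta)\ge\mathrm{OPT}(d,\mu)+\big[\tilde\nu(f_\beta)-G_\beta\big]+(\tilde\nu-\nu)(r)-\frac{4\kappa N}{m}. \tag{12}
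$$

*Concentration.* The quantity $\tilde\nu(f_\beta)$ is a sum of independent terms in $[0,3\kappa/m]$, and its mean is $a=\nu(f_\beta)$. By the Chernoff bound, with probability at least $1-e^{-\omega}$,

$$
\tilde\nu(f_\beta)\ge\big(a-\sqrt{6\kappa\omega a/m}\big)^+ .
$$

The right side is nondecreasing in $a$, and $a\ge G_\beta^+$. So it is at least $G_\beta-\sqrt{6\kappa\omega G/m}$.

Take $\omega=CN\log T$. With probability at least $1-T^{-2}$, this bound then holds at every point of a grid of spacing $T^{-2}$ in $[0,2]^N$. The function $\tilde F$ is $(1+\kappa)$-Lipschitz in the sup norm, so passing from the grid to the whole cube costs at most $2/T$. On this event, (12) gives

$$
\mathrm{OPT}(\tilde d,\tilde\mu)\ge\mathrm{OPT}(d,\mu)+(\tilde\nu-\nu)(r)-\sqrt{\frac{6\kappa\omega G}{m}}-\frac{4\kappa N}{m}-\frac2T .
$$

Off this event, the inequality fails by at most $1+\kappa\le2T$. Taking expectations and using $\mathbb E\tilde\nu=\nu$ completes the proof. ∎
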